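# Semi-supervised Vertex Hunting for Thin Simplices, with Label Thresholds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised vertex hunting (SSVH) estimates the $K$ vertices of a simplex in $\mathbb R^d$ from $N$ noisy points whose barycentric coordinates are known up to an unknown rescaling $b$. The guarantee of Jiang and Ke assumes that the simplex is not thin in any direction. We study how far this assumption can be weakened when the noise is Gaussian, the entries of $b$ have bounded ratios, and only labeled points are observed.

For almost every fixed label design, the minimax risk is $\sigma+s_1\min\{1,\sigma/s_\iota\}$ up to design-dependent constants. Here $\sigma$ is the noise level, the $s_j$ are the singular values of the centered vertex matrix, and $\iota$ is an integer determined by the design. We compute the essential supremum of $\iota$ for all $N\ge K\ge3$. In particular, the risk is bounded uniformly over shapes for almost every design if and only if $N\ge4K-6$. An open set of designs achieves this with $3K-3$ labels, while a topological obstruction rules out almost every design when $N\le3K-3-6\log_2K$.

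For Dirichlet$(1/K,\ldots,1/K)$ labels and $N\ge CK$, the minimax risk over all shapes is, with high probability, $\sigma N^{-1/2}\exp\{\Theta(K^2/N)\}$ up to polynomial factors in $K$ and $d$.

## 1 Introduction

Spectral methods for mixed membership estimation and topic modeling often reduce to finding the vertices of a simplex. Jiang and Ke [11] introduced a version of this task in which some points carry soft labels. Fix $K\ge3$ and vertices $v_1,\ldots,v_K\in\mathbb R^d$. For $1\le i\le N$, we are given a probability vector $\pi_i\in\mathbb R^K$ and a point

$$
x_i=\sum_{k=1}^Kw_i(k)v_k+\epsilon_i,\qquad w_i=\frac{b\circ\pi_i}{b'\pi_i},\tag{1}
$$

where the positive vector $b$ is unknown. In matrix form,

$$
X=R+\sigma Z,\qquad R=WV,\qquad W=W(b)=\operatorname{diag}(\Pi b)^{-1}\Pi\operatorname{diag}(b).\tag{2}
$$

We take the entries of $Z$ to be independent standard normal. We assume $b\in\mathcal B=[1,\kappa]^K$ for a fixed $\kappa>1$, which is Assumption 3.1(c) of [11] after rescaling. Like the algorithm in [11], our estimators see only the labeled points.

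The shape of the simplex is described by the singular values $s_1\ge\cdots\ge s_K=0$ of $V$ after its mean row is subtracted. We call the simplex thin when $s_{K-1}\ll s_1$. Error bounds for vertex hunting typically deteriorate in this case. The bound for successive projection in [6] involves the $K$th singular value of $V$, and [12] improves this to the $(K-1)$th. The analysis of uniformly sampled simplices in [16] also imposes shape conditions. For SSVH, Assumption 3.1(a) of [11] requires $s_{K-1}\ge c_1s_1$ when the simplex is centered at the origin.

It is not obvious that a labeled problem needs any such condition. If $b$ were known, (2) would be a linear regression, and the least squares error would not depend on $V$. That regression is the benchmark used in [11] to assess tightness. We therefore ask which singular value governs the risk when $b$ is unknown, and how many labels are needed before none does.

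The answer comes from a symmetric bilinear map attached to the labels. The matrix used in [11] to certify uniqueness is one scalar component of this map. The full map identifies the directions in which a change of $b$ can be hidden by moving the vertices.

Our contributions are as follows.

- *Minimax risk.* For almost every fixed design, the dependence on shape is captured by $s_1$ and one further singular value $s_\iota$ (Theorem 3.1).
- *Label thresholds.* The essential supremum of $\iota$ is the largest integer $q$ with $q(q+N-2K)\le N-3$ (Theorem 3.2). Thus $4K-6$ labels are necessary and sufficient to remove the shape assumption for almost every design. The threshold for removing it on a set of designs of positive measure is $3K-O(\log K)$ (Theorem 3.3).
- *An exponential lower bound.* With high probability, Dirichlet$(1/K,\ldots,1/K)$ labels force a worst-case risk of at least $c\sigma N^{-1/2}K^{-13}e^{K^2/(8N)}$. For $N\ge CK$, least squares matches the order of the exponent. If also $N\ge K^2$, it attains the known-$b$ rate for every shape (Theorem 4.1).

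Several ingredients have precedents in other fields. Model (1) is a projective map, and clearing its denominator is the direct linear transformation of computer vision [8]. Point configurations that fail to determine a camera are classical, starting with the twisted cubic [3]; see [1] for higher dimensions.

The quantity $2qK-q^2-3$ in our proof of Theorem 3.2 is the dimension of a family of rational normal scrolls. Landesman [14] proved that smooth scrolls over algebraically closed fields pass through the expected number of general points. Smoothness corresponds to $q\ge K/2$. We need all $q$, real solutions with positive denominators, and control of degenerate solutions, so we give a direct proof. For $q=2$, the sufficient count $4K-6$ appears in the work of Evans and Lai [5] on conjugate phase retrieval, which also concerns quadratic forms of rank at most four.

The passage from symmetric bilinear maps to embeddings of projective spaces is due to Hopf [10]. Embedding obstructions have been applied to quantum tomography [9] and phase retrieval [19]. Our upper bound for Dirichlet labels uses the small-ball method [13].

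**Notations**: A *design* is a nonnegative $N\times K$ matrix $\Pi$ of rank $K$ with unit row sums. Open sets and "almost every" refer to the affine space of matrices with unit row sums, which has dimension $N(K-1)$. Products $\circ$, ratios and powers of vectors are entrywise. We write $\mathbf1$ for an all-ones vector, $e_k$ for a standard basis vector, $J=I_K-\mathbf1\mathbf1'/K$, and $W^+=(W'W)^{-1}W'$. Thus $s_j=s_j(V)$ is the $j$th singular value of $JV$, with $s_j=0$ for $j>d$. Degenerate simplices are allowed. We interpret $\min\{1,x/0\}$ as $1$.

## 2 The Index of a Design

### 2.1 The oracle case

We first compare two parameter values without noise. Fix $b$ and write $W=W(b)$. For $h\in\mathbb R^K$, define

$$
B_h=(I_N-WW^+)\operatorname{diag}(Wh)W,\qquad T_h=W^+\operatorname{diag}(Wh)W-\operatorname{diag}(h).
$$

Both matrices are linear in $h$. Since $W\mathbf1=\mathbf1$, we have $B_h\mathbf1=0$ and $T_h\mathbf1=0$. We also have $B_hz=B_zh$.

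**Theorem 2.1 (Exact decomposition).** *Suppose $\tilde b$ is a positive multiple of $b\circ(\mathbf1+h)$, where $\mathbf1+h>0$. Let $\tilde R=W(\tilde b)\tilde V$. Then*

$$
\operatorname{diag}(\mathbf1+Wh)(\tilde R-R)=W\big[\operatorname{diag}(\mathbf1+h)(\tilde V-V)-T_hV\big]-B_hV,\tag{3}
$$

*and the two terms on the right are orthogonal.*

*Proof.* We have $W(\tilde b)=\operatorname{diag}(\mathbf1+Wh)^{-1}W\operatorname{diag}(\mathbf1+h)$. The left side of (3) is therefore

$$
W\operatorname{diag}(\mathbf1+h)\tilde V-WV-\operatorname{diag}(Wh)WV.
$$

Substitute $\operatorname{diag}(Wh)W=W[T_h+\operatorname{diag}(h)]+B_h$. Orthogonality follows from $W'B_h=0$. ∎

The matrix $B_hV$ is the part of a change in $b$ that no movement of the vertices can hide. The matrix $T_hV$ determines the movement that hides the rest.

**Definition 2.1.** The *index* of a design is

$$
\iota(\Pi)=\max\{\dim\ker B_h:\ b\in\mathcal B,\ h\notin\mathbb R\mathbf1\}\in\{1,\ldots,K\}.
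$$

**Remark 1**: Let $H$ and $\Sigma(\alpha)$ be the matrices in Section 2.1 of [11]. As $\alpha$ varies, $a=(H\alpha)\circ(\Pi b)$ ranges over $\operatorname{col}(W)^\perp$, and $N\Sigma(\alpha)h=B_h'a$. Hence

$$
\dim\ker B_h=K-\dim\{\Sigma(\alpha)h:\alpha\in\mathbb R^N\}.
$$

The uniqueness condition of [11], imposed at every $b$, gives $\iota\le K-1$. Using all $\alpha$ together can certify a much smaller index.

### 2.2 The real case

All our upper bounds concern the least squares estimator

$$
(\hat b,\hat V)\in\operatorname*{argmin}_{b\in\mathcal B,\ V\in\mathbb R^{K\times d}}\|X-W(b)V\|_F.\tag{4}
$$

It requires neither $\sigma$ nor any information about the shape.

**Lemma 2.1 (Non-stochastic bound).** *Let $\Pi$ be any design, let $\iota$ be its index, and put $\zeta=\|X-R\|_F$. There is a constant $C=C(\Pi,\kappa)$ such that, for all $b\in\mathcal B$ and all $V$,*

$$
\|\hat V-V\|_F\le C\big[\zeta+s_1\min\{1,\zeta/s_\iota\}\big].
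$$

## 3 Theoretical Results

For a set $\mathcal V$ of vertex matrices, define

$$
\mathcal R(\Pi,\mathcal V)=\inf_{\hat V}\ \sup_{b\in\mathcal B,\,V\in\mathcal V}\mathbb E\|\hat V-V\|_F,
$$

where the infimum is over all estimators. Write $\mathcal R(\Pi)$ when $\mathcal V=\mathbb R^{K\times d}$. We call a design *shape-free* if $\mathcal R(\Pi)<\infty$.

Given $\lambda_1\ge\cdots\ge\lambda_K=0$, with $\lambda_j=0$ for $j>d$, let

$$
\mathcal V(\lambda)=\{V:\ \lambda_j/2\le s_j(V)\le2\lambda_j\text{ for all }j\}.
$$

**Theorem 3.1 (Minimax risk).** *For almost every design, with $\iota=\iota(\Pi)$,*

$$
\mathcal R(\Pi,\mathcal V(\lambda))\asymp\sigma+\lambda_1\min\{1,\sigma/\lambda_\iota\}
$$

*uniformly in $\sigma>0$ and $\lambda$. The constants depend only on $(\Pi,d,\kappa)$. The upper bound holds for every design and is attained by (4).*

Thus $s_{K-1}$ in the shape assumption can be replaced by $s_\iota$, and for almost every design it cannot be replaced by an earlier singular value. Every design of index one is shape-free, and almost every design of larger index is not. The null set cannot be dropped: the pure design $\Pi=I_K$ has index $K$, yet it observes each vertex directly.

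Our main result determines how large the index can be outside a null set.

**Theorem 3.2 (Exact threshold).** *For $N\ge K\ge3$, let*

$$
\iota^*(N,K)=\max\{q\in\mathbb N:\ q(q+N-2K)\le N-3\}.
$$

*Almost every design has index at most $\iota^*(N,K)$. There is a nonempty open set of designs with index at least $\iota^*(N,K)$.*

Some values are listed below.

| Number of labels $N$ | $\iota^*(N,K)$ |
|---|---|
| $K+1$ or $K+2$ | $K-1$ |
| $K+3$ | $K-2$ |
| $2K$ | $\lfloor\sqrt{2K-3}\rfloor$ |
| $3K-5,\ldots,4K-7$ | $2$ |
| $4K-6$ or more | $1$ |

In particular, almost every design is shape-free if and only if $N\ge4K-6$.

**The value of one more label**: Every design satisfies $\iota\ge2K-N$, since $\operatorname{rank}(B_h)\le N-K$. When $N\le3K/2$, this and Theorem 3.2 give

$$
2K-N\le\iota\le2K-N+2
$$

for almost every design. In this range, each additional label allows essentially one more direction of the simplex to collapse.

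The same rank bound might suggest that a well-chosen design reaches index one with about $2K$ labels. Topology rules this out.

**Theorem 3.3 (Topological lower bound).**

*(a) Every design of index one has $N>3K-3-6\log_2K$. If $K=2^j+2$ with $j\ge1$, it has $N\ge3K-3$.*

*(b) If $N\ge3K-3$, a nonempty open set of designs has index one.*

**Random labels**: Suppose the labels are independent, with a positive density on the interior of the probability simplex. By Theorems 3.1–3.3, the probability of a shape-free design is zero for $N\le3K-3-6\log_2K$. It lies strictly between zero and one for $3K-3\le N\le4K-7$, and it equals one for $N\ge4K-6$.

## 4 Application to Dirichlet Labels

The constants in Theorem 3.1 depend on the design. We now track the dependence on $K$ and $N$ for independent Dirichlet$(1/K,\ldots,1/K)$ labels. With $K=3$, this distribution generates the weights in several simulations of [11].

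**Theorem 4.1.** *Let the labels be independent Dirichlet$(1/K,\ldots,1/K)$ vectors, with $N\ge K\ge3$. There are positive constants $c,C,C_0$, depending only on $\kappa$, such that the following hold.*

*(a) With probability at least $1-C/K$ over the labels,*

$$
\mathcal R(\Pi)\ge\frac{c\sigma}{\sqrt N}\max\Big\{K\sqrt d,\ K^{-13}\exp\Big(\frac{K^2}{8N}\Big)\Big\}.
$$

*(b) If $N\ge C_0K$, then with probability at least $1-2Ke^{-K}$ over the labels, estimator (4) satisfies*

$$
\sup_{b\in\mathcal B,\,V\in\mathbb R^{K\times d}}\mathbb E\|\hat V-V\|_F\le C\sigma K\sqrt{\frac dN}\,\exp\Big(\frac{CK^2}{N}\Big).
$$

**Comparison with the ideal estimator**: Here $\mathbb E[\pi_i\pi_i']=(I_K+\mathbf1\mathbf1'/K)/(2K)$. When $N\ge CK\log K$, the matrix Chernoff inequality [17] shows that all singular values of $\Pi$ have order $\sqrt{N/K}$ with high probability. The design then satisfies Assumption 3.1(b) of [11], and regression with known $b$ has risk $O(\sigma K\sqrt{d/N})$ for every $V$.

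For example, take $d=K$ and $N=\lceil K^{3/2}\rceil$. The ideal risk is $O(\sigma K^{3/4})$, whereas every estimator that does not know $b$ has worst-case risk at least $\sigma\exp\{\sqrt K/8-O(\log K)\}$.

**Removing the shape assumption**: If $N\ge\max\{K^2,C_0K\}$, the two parts match and give the minimax rate $\sigma K\sqrt{d/N}$. For $d=K$, this is $\sigma K^{3/2}/\sqrt N$ in Frobenius norm. The spectral norm bound in Theorem 3.1 of [11] has at least this order. So for these labels and Gaussian noise, that rate is attainable with no condition on $V$. Part (a) shows that any bound of the form $\sigma K^{O(1)}$, uniform over $V$, requires $N\gtrsim K^2/\log K$.

**Remark 2**: The two simplices used for the exponential bound are degenerate. When $d\ge K-1$, arbitrarily small perturbations make both non-degenerate. The two-point argument is continuous in the vertices, so the bound also holds over non-degenerate simplices.

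## A Preliminaries

### A.1 Standard tools

If two parameter values satisfy $\|\tilde R-R\|_F\le\sigma$, their data distributions have total variation distance at most $1/2$. By Le Cam's two-point bound, every estimator then has risk at least

$$
\|\tilde V-V\|_F/4\tag{5}
$$

at one of the two values.

We use three facts from [2].

- Sets defined by polynomial equations, inequalities and real quantifiers are semialgebraic.
- A semialgebraic subset of $\mathbb R^n$ has positive measure exactly when it has dimension $n$, and exactly when it contains an open set.
- If all fibers of a semialgebraic surjection have dimension at most (respectively, at least) $k$, then the dimension of its domain is at most (respectively, at least) $k$ plus that of its image.

### A.2 Witnesses

A *witness of size $q$* for $\Pi$ is a triple $(u,A,\tilde A)$ satisfying

$$
\operatorname{diag}(u)\Pi A=\Pi\tilde A,\tag{6}
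$$

where $u\in\mathbb R^N$ is nonconstant, $A,\tilde A\in\mathbb R^{K\times q}$, $\operatorname{rank}(A)=q$, and $Ae_1\in\mathcal B$.

**Lemma A.1.** *A design has index at least $q$ if and only if it has a witness of size $q$.*

*Proof.* Since $Wz=\Pi(b\circ z)/(\Pi b)$, we have

$$
B_hz=0\quad\Longleftrightarrow\quad(Wh)\circ\Pi(b\circ z)\in\operatorname{col}(\Pi).
$$

Given independent kernel vectors $z_1=\mathbf1,z_2,\ldots,z_q$, take $u=Wh$ and let $A$ have columns $b\circ z_j$. Conversely, given a witness, put $b=Ae_1$ and $h=(\tilde Ae_1)/b$. The first column of (6) gives $u=Wh$, and the vectors $(Ae_j)/b$ lie in $\ker B_h$. In both directions, $u$ is constant exactly when $h$ is. ∎

**Lemma A.2 (The vertices move).** *For almost every design of index $\iota\ge2$, there are $b$ in the interior of $\mathcal B$, a nonconstant $h$, and $z\in\ker B_h$ such that $\dim\ker B_h=\iota$ and $T_hz\ne0$.*

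*Proof.* Fix $q\ge2$. The designs of index $q$ for which the claim fails form a semialgebraic set. Suppose it contains a nonempty open set $O$, and take $\Pi\in O$ with a witness of size $q$.

Let $b,a$ be the first two columns of $A$, and let $g,\tilde a$ be those of $\tilde A$. Put

$$
Q(x)=(b'x)(\tilde a'x)-(g'x)(a'x).
$$

With $h=g/b$ and $z=a/b$, equation (6) gives $(Wh)\circ(Wz)=W(\tilde a/b)$. Therefore

$$
b_k^2(T_hz)_k=Q(e_k).\tag{7}
$$

Neither $g$ nor $a$ is a multiple of $b$. By unique factorization, $Q$ is not the zero polynomial.

If $b$ is constant, rescale $(A,\tilde A)$ so that $b$ is interior to $\mathcal B$. Choose $G$ close to $I_K$, with positive entries and unit row sums, such that $Q(G'e_1)\ne0$. Then $\Pi G^{-1}\in O$, and this design has the witness $(u,GA,G\tilde A)$. The vector $Gb$ is interior to $\mathcal B$. The quadratic form of the new witness is $Q(G'x)$, which is nonzero at $e_1$. By (7), the claim holds for $\Pi G^{-1}$, a contradiction. ∎

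## B Proof of Lemma 2.1 and Theorem 3.1

### B.1 Upper bound

Let $\hat R=W(\hat b)\hat V$. By (4), $\|\hat R-R\|_F\le2\zeta$. Write $\hat b\propto b\circ(\mathbf1+h)$ with $h\perp\mathbf1$. The entries of $\mathbf1+h$ lie in $[\kappa^{-2},\kappa^2]$, so $\|h\|\le C$.

The smallest singular value of $W$ is bounded below on $\mathcal B$, and $T_hV=T_hJV$. Theorem 2.1 therefore gives

$$
\|B_hV\|_F\le C\zeta,\qquad\|\hat V-V\|_F\le C(\zeta+s_1\|h\|).\tag{8}
$$

Suppose $s_\iota>0$. Let $U$ contain the first $\iota$ left singular vectors of $JV$. These are orthonormal and orthogonal to $\mathbf1$, and

$$
\|B_hV\|_F=\|B_hJV\|_F\ge s_\iota\|B_hU\|_F.
$$

If $h\ne0$, then $B_hU\ne0$, since otherwise $\dim\ker B_h\ge\iota+1$. The triples $(b,h/\|h\|,U)$ range over a compact set, so $\|B_hU\|_F\ge c\|h\|$.

In all cases, then, $\|h\|\le C\min\{1,\zeta/s_\iota\}$. Inserting this in (8) proves Lemma 2.1. Taking expectations with $\zeta=\sigma\|Z\|_F$ gives the upper bound of Theorem 3.1.

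### B.2 Lower bound

Translate all vertices by a vector of length $\sigma/\sqrt N$. This preserves $\mathcal V(\lambda)$, so (5) gives a lower bound $c\sigma$. That settles the case $\iota=1$.

For $\iota\ge2$, take $b,h,z$ from Lemma A.2. After subtracting a constant from $z$ and normalizing, we may extend $z_1=z$ to an orthonormal basis $z_1,\ldots,z_{K-1}$ of $\mathbf1^\perp$ whose first $\iota-1$ vectors lie in $\ker B_h$. Set

$$
V=\sum_{j\le\min\{d,K-1\}}\lambda_jz_je_j',\qquad\tilde b=b\circ(\mathbf1+\varepsilon h),\qquad\tilde V=V+\varepsilon\operatorname{diag}(\mathbf1+\varepsilon h)^{-1}T_hV.
$$

We have $JV=V$ and $J\tilde V=(I_K+O(\varepsilon))V$. So there is $\varepsilon_0>0$, independent of $\lambda$, such that $\tilde b\in\mathcal B$ and $V,\tilde V\in\mathcal V(\lambda)$ for $0<\varepsilon\le\varepsilon_0$.

By (3), $\|\tilde R-R\|_F\le C\varepsilon\lambda_\iota$. The first column of $\tilde V-V$ has norm at least $c\varepsilon\lambda_1$, since $T_hz_1\ne0$. Take $\varepsilon=c'\min\{1,\sigma/\lambda_\iota\}$ with $c'$ small, and apply (5). ∎

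## C Proof of Theorem 3.2

The inequality defining $\iota^*$ is equivalent to

$$
(q-1)N\le2qK-q^2-3.\tag{9}
$$

It holds for $q=1$ and fails for $q>K$. Fix $2\le q\le K$. We show that the designs with a witness of size $q$ form a null set if (9) fails, and contain an open set if (9) holds.

### C.1 A dimension bound

Suppose (9) fails. We may restrict attention to designs in which any $K$ labels are linearly independent. We relax the condition $Ae_1\in\mathcal B$ to the open condition $\Pi Ae_1>0$, under which (6) determines $u$ uniquely.

For real $\mu$, put

$$
m(\mu)=\dim\ker(\tilde A-\mu A),\qquad\ell(\mu)=K-q+m(\mu).
$$

For distinct $\mu$, these kernels lie in distinct eigenspaces of $A^+\tilde A$. They are therefore linearly independent, and $\sum_\mu m(\mu)\le q$.

A label with $u_i=\mu$ lies in the left kernel of $\tilde A-\mu A$, which has dimension $\ell(\mu)$. This is a proper subspace, since $\tilde A=\mu A$ would make $u$ constant. Hence

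$$
\#\{i:u_i=\mu\}\le\ell(\mu).\tag{10}
$$

If $u$ took only two values, (10) would give $N\le2K-q$. Then $q(q+N-2K)\le0\le N-3$, contrary to assumption. So $u$ takes at least three values. Let $\mathcal I$ be the semialgebraic set of all the resulting triples $(\Pi,A,\tilde A)$.

*The dimension of $\mathcal I$.* Call $\mu$ special if $m(\mu)\ge2$. List the special values as $\mu_1<\mu_2<\cdots$, and write $m_j=m(\mu_j)$ and $\ell_j=\ell(\mu_j)$. Partition $\mathcal I$ into finitely many pieces according to the list $(m_j)$ and the sets $\{i:u_i=\mu_j\}$.

On one piece, the pair $(A,\tilde A)$ is specified by $A$, the values $\mu_j$, the corresponding kernels, and the restriction of $\tilde A$ to a complement of their sum. These pairs form a set of dimension at most

$$
Kq+\sum_j\big[1+m_j(q-m_j)\big]+K\Big(q-\sum_jm_j\Big)=2Kq-\sum_j(m_j\ell_j-1).
$$

Now fix the pair. A label with $u_i=\mu$ lies in an affine space of dimension at most $\ell(\mu)-1$. The values with $m(\mu)=0$ give a one-parameter family of spaces of dimension at most $K-q-1$. The finitely many values with $m(\mu)=1$ give spaces of dimension at most $K-q$.

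So a label with a non-special value ranges over a set of dimension at most $K-q$. A label with value $\mu_j$ has at most $m_j-1$ further dimensions, and by (10) there are at most $\ell_j$ such labels. The piece therefore has dimension at most

$$
2Kq-\sum_j(m_j\ell_j-1)+N(K-q)+\sum_j\ell_j(m_j-1)\le2Kq+N(K-q).
$$

*The fibers over a design.* For $S\in\mathbb R^{q\times q}$ near $I_q$ and $\theta\in\mathbb R^3$ near $(0,1,0)$, the pair

$$
\big((A+\theta_3\tilde A)S,\ (\theta_1A+\theta_2\tilde A)S\big)
$$

lies in the same fiber of $\mathcal I$. Its vector $u$ has entries $(\theta_1+\theta_2u_i)/(1+\theta_3u_i)$. A Möbius map is determined by its values at three points, so the new pair determines $\theta$, and then $S$. Every nonempty fiber thus has dimension at least $q^2+3$.

The designs that occur in $\mathcal I$ form a set of dimension at most $2Kq+N(K-q)-q^2-3$. Since (9) fails, this is less than $N(K-1)$.

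### C.2 An open set of examples

Suppose (9) holds. Deleting labels preserves a witness as long as the rank stays $K$, and coordinate projections are open maps. We may therefore take $N$ to be the largest integer satisfying (9).

If $q=K$, then $N=K$ and every $B_h$ is zero, so we are done. Otherwise put $p=q+N-2K$. The value $N=2K-q+1$ satisfies (9), so

$$
p\ge1,\qquad N\ge pq+3.
$$

Let $\mathcal P$ be the space of real polynomials in $t$ of degree less than $N$.

**Lemma C.1.** *There are a $K$-dimensional subspace $L\subset\mathcal P$ and sets $\mathcal E,\mathcal M\subset\{0,\ldots,N-1\}$, with $0\in\mathcal E$, $|\mathcal E|=q$ and $|\mathcal M|=p$, such that:*

*(i) $t^j,t^{j+1}\in L$ for every $j\in\mathcal E$;*

*(ii) $L+tL=\operatorname{span}\{t^x:0\le x<N,\ x\notin\mathcal M\}$;*

*(iii) the $pq$ differences $x-j$, for $x\in\mathcal M$ and $j\in\mathcal E$, are distinct and nonnegative.*

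*Proof.* If $q=2$, then $p=2K-5$ is odd and $N=2p+3$. Let $L$ be spanned by $1$, $t^{p+1}$, and the odd powers of $t$ up to $t^p$. The sets $\mathcal E=\{0,p\}$ and $\mathcal M=\{p+3,\ldots,2p+2\}$ satisfy (i)–(iii).

If $q\ge3$, take

$$
\mathcal E=\{0,\ldots,q-1\},\qquad\mathcal M=\{q+2,\,2q+2,\,\ldots,\,pq+2\}.
$$

The set $\{q+2,\ldots,N-1\}\setminus\mathcal M$ has $2(K-q-1)$ elements. It consists of $p-1$ runs of $q-1$ consecutive integers and a final run, which may be empty. If the final run has length one, parity forces $p\ge2$, and we replace $pq+2$ in $\mathcal M$ by $pq+3$. Now every nonempty run has length at least two. Property (iii) holds because the elements of $\mathcal M$ are at least $q$ apart.

Cut each run into consecutive pairs, using one triple if its length is odd. The number of triples is even, so we can match them in twos.

- For each pair $\{x,x+1\}$, select $t^x$.
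- For matched triples starting at $x$ and $y$, select $t^x$, $t^{x+1}+t^y$ and $t^{y+1}$.

In both cases, the selected polynomials and their products with $t$ form a basis of the span of the corresponding monomials. We have selected $K-q-1$ polynomials. Let $L$ be spanned by these together with $1,t,\ldots,t^q$. Then $\dim L=K$, and (i) and (ii) hold. ∎

Put $\chi_\varepsilon(t)=\prod_{i=1}^N(t-i\varepsilon)$, and consider the linear map

$$
f\in\mathcal P\ \longmapsto\ \big(\text{coefficient of }t^x\text{ in }t^jf\bmod\chi_\varepsilon\big)_{x\in\mathcal M,\,j\in\mathcal E}.
$$

At $\varepsilon=0$ it reads off $pq$ distinct coefficients of $f$, by (iii), so it is onto. By continuity it is onto for some $\varepsilon>0$, which we fix.

Identify $\mathcal P$ with $\mathbb R^N$ by evaluation at $\varepsilon,2\varepsilon,\ldots,N\varepsilon$. Multiplication modulo $\chi_\varepsilon$ becomes the entrywise product, and $t$ becomes a nonconstant vector $u$. By (ii), the map

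$$
\mathbb R^N\to\big(\mathbb R^N/(L+u\circ L)\big)^q,\qquad f\mapsto(f\circ u^j)_{j\in\mathcal E}\tag{11}
$$

is onto.

Since $\mathbf1\in L$, the space $L$ has a basis of $K$ vectors close to $\mathbf1/K$ whose sum is $\mathbf1$. Use them as the columns of a design $\Pi_0$ with positive entries. By (i), we can define $A$ and $\tilde A$ by

$$
\Pi_0A=\sqrt\kappa\,(u^j)_{j\in\mathcal E},\qquad\Pi_0\tilde A=\sqrt\kappa\,(u^{j+1})_{j\in\mathcal E}.
$$

This is a witness, and $Ae_1=\sqrt\kappa\,\mathbf1$ is interior to $\mathcal B$.

The derivative of $\operatorname{diag}(u)\Pi_0A-\Pi_0\tilde A$ with respect to $(u,A,\tilde A)$ is

$$
(f,E,\tilde E)\mapsto\operatorname{diag}(f)\Pi_0A+\operatorname{diag}(u)\Pi_0E-\Pi_0\tilde E.
$$

The last two terms range over $(L+u\circ L)^q$, so (11) shows that the derivative is onto $\mathbb R^{N\times q}$. By the implicit function theorem, every design near $\Pi_0$ has a nearby solution of (6). The remaining requirements on a witness hold throughout a neighborhood of our solution. ∎

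## D Proof of Theorem 3.3

### D.1 Part (a)

We use two published results.

- For $j\ge1$, $\mathbb{RP}^{2^j}$ has no smooth embedding in $\mathbb R^{2^{j+1}-1}$ [15, §11].
- If $m\ge1$ has $\nu(m)$ ones in its binary expansion, then $\mathbb{RP}^{2(m+\nu(m)-1)}$ has no immersion in $\mathbb R^{4m-2\nu(m)}$ [4].

The claim is trivial for $K=3$, so let $K\ge4$. Suppose the index is one, and fix any $b\in\mathcal B$. Then $\beta(h,z)=B_hz$ is a symmetric bilinear map

$$
\mathbf1^\perp\times\mathbf1^\perp\to\operatorname{col}(W)^\perp\cong\mathbb R^{N-K}
$$

that vanishes only if $h=0$ or $z=0$.

Following Hopf, map $[z]\in\mathbb{RP}^{K-2}$ to $\beta(z,z)/\|\beta(z,z)\|$ in the sphere $S^{N-K-1}$. This map is injective, because $\beta(z,z)=c^2\beta(y,y)$ implies $\beta(z-cy,z+cy)=0$. It is an immersion, because $\beta(z,y)=c\beta(z,z)$ implies $y=cz$. It is not onto, since $\mathbb{RP}^{K-2}$ is not homeomorphic to a sphere. Stereographic projection therefore embeds $\mathbb{RP}^{K-2}$ in $\mathbb R^{N-K-1}$.

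If $K-2=2^j$, the first result gives $N-K-1\ge2K-4$, as claimed.

For general $K$, let $m=\lfloor K/2-\log_2K\rfloor$. If $m<1$, then $3K-3-6\log_2K<3\le N$. Otherwise $\nu(m)\le\log_2K$ and $2(m+\nu(m)-1)\le K-2$. The second result then gives

$$
N-K-1>4m-2\nu(m)>2K-4-6\log_2K.
$$

### D.2 Part (b)

First take $b=\mathbf1$. If $B_hz=0$ for unit vectors $h,z\perp\mathbf1$, there is $a\in\mathbb R^K$ such that

$$
(h'\pi_i)(z'\pi_i)=a'\pi_i\qquad\text{for all }i.
$$

The triples $(h,z,a)$ form a set of dimension $3K-4$. Each triple confines every label to a set of dimension at most $K-2$. The designs concerned thus have dimension at most $3K-4+N(K-2)<N(K-1)$.

Choose a design $\Pi$ with positive entries outside this set. By compactness, $B_hz\ne0$ for all unit $h,z\perp\mathbf1$ whenever a multiple of $b$ is close enough to $\mathbf1$.

Now let $G=\rho I_K+(1-\rho)\mathbf1\mathbf1'/K$, with $\rho>0$ small. A witness $(u,A,\tilde A)$ of size two for $\Pi G$ would give the witness $(u,GA,G\tilde A)$ for $\Pi$. The first column of $GA$, divided by its mean, is within $\rho\kappa$ of $\mathbf1$ in each coordinate. This is impossible for small $\rho$, so $\Pi G$ has index one. Compactness in $(b,h,z)$ shows that all nearby designs have index one too. ∎

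## E Proof of Theorem 4.1

For a Dirichlet label $\pi$ and a fixed coordinate $k$, write

$$
\pi=\frac{ye_k+\pi^-}{1+y},\qquad y=\frac{\pi(k)}{1-\pi(k)}.
$$

The vector $\pi^-$ is Dirichlet on the other coordinates and is independent of $y$. The density of $y$ is $c_Ky^{1/K-1}/(1+y)$, where

$$
c_K=\frac1{\Gamma(1/K)\Gamma(1-1/K)}\in\Big[\frac1{2K},\frac1K\Big].
$$

This density is at most $1/(Ky)$ on $(0,1]$, and at least $1/(11Ky)$ on $[e^{-K},1]$. Also,

$$
\mathbb P(y>x)\le\frac3{2K}\,x^{-2/3}\qquad(x\ge1).\tag{12}
$$

### E.1 Part (a)

With $b$ known, least squares is minimax in the Gaussian linear model for any norm loss. Its risk is

$$
\sigma\,\mathbb E\|W^+Z\|_F\ge c\sigma\sqrt d\,\|W^+\|_F\ge c\sigma K\sqrt{d/N},
$$

because $\|W^+\|_F\|W\|_F\ge K$ and $\|W\|_F\le\sqrt N$. This proves the first lower bound. Put $\tau=K^2/(8N)$. If $\tau<3/2$, the second bound follows from the first. So assume $\tau\ge3/2$, which implies $N\le K^2$.

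*Step 1: few labels involve the first vertex.* Use the decomposition above with $k=1$, and let $S=\{i:y_i>e^{-\tau}\}$. Then

$$
\mathbb E|S|\le N(\tau+3/2)/K\le K/4.
$$

By Chernoff's inequality and (12), with probability at least $1-C/K$,

$$
|S|\le K/2,\qquad\max_iy_i\le K^3.
$$

Condition on such values of the $y_i$.

*Step 2: a change of $b$ that preserves the denominators of those labels.* Write $\pi_i^-=\gamma_i/\|\gamma_i\|_1$, where the $\gamma_i\in\mathbb R^{K-1}$ have independent Gamma$(1/K)$ entries, independent of the $y_i$.

For $i\in S$, the subspace orthogonal to $\{\gamma_j:j\in S\setminus\{i\}\}$ has dimension at least $K/2$. Choose an extreme point $z_i$ of its intersection with $[-1,1]^{K-1}$, without reference to $\gamma_i$. At least $K/2$ coordinates of $z_i$ equal $\pm1$. After changing its sign if necessary, at least $K/4$ equal $1$.

Given $z_i$, the variable $z_i'\gamma_i$ is therefore the sum of a gamma variable with shape in $[1/4,1]$ and an independent term. That gamma variable has a decreasing density, so $\mathbb P(|z_i'\gamma_i|\le\eta)\le C\eta^{1/4}$ for $0<\eta\le1/2$. Also, $\|\gamma_i\|_1$ is stochastically smaller than a standard exponential variable. With probability at least $1-C/K$, all $i\in S$ thus satisfy

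$$
|z_i'\gamma_i|\ge K^{-8},\qquad\|\gamma_i\|_1\le K.
$$

Define

$$
h=\Big(1,\ -\sum_{i\in S}\frac{y_i\|\gamma_i\|_1}{z_i'\gamma_i}\,z_i\Big)\in\mathbb R^K.
$$

Then $h_1=1$, $\|h\|_\infty\le K^{13}$, and $\pi_i'h=0$ for every $i\in S$.

*Step 3: two simplices.* Let $b=\sqrt\kappa\,\mathbf1$ and $\tilde b=b\circ(\mathbf1+\varepsilon h)$. Choose $\varepsilon>0$ so that $\tilde b\in\mathcal B$ and $\varepsilon K^{13}\le1/2$. Put

$$
V=\lambda e_1e_1',\qquad\tilde V=V/(1+\varepsilon).
$$

Only the first columns of $R$ and $\tilde R$ are nonzero, with entries

$$
R_{i1}=\lambda\pi_i(1),\qquad\tilde R_{i1}=\frac{\lambda\pi_i(1)}{1+\varepsilon\pi_i'h}.
$$

They agree for $i\in S$. For $i\notin S$, we have $\pi_i(1)\le e^{-\tau}$. Hence

$$
\|\tilde R-R\|_F\le2\lambda\varepsilon K^{13}e^{-\tau}\sqrt N.
$$

Choose $\lambda$ so that the right side equals $\sigma$. Since $\|\tilde V-V\|_F\ge\lambda\varepsilon/2$, (5) gives $\mathcal R(\Pi)\ge\sigma e^\tau/(16K^{13}\sqrt N)$.

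### E.2 Part (b)

*Step 1: prediction error.* Fix any design and any $(b,V)$, and let $g=\hat b/b\in[1/\kappa,\kappa]^K$. By (3), $\hat R-R=\operatorname{diag}(Wg)^{-1}Y$, where $Y$ belongs to the fixed linear space

$$
\mathcal Y=\{WM-B_hV:\ M\in\mathbb R^{K\times d},\ h\in\mathbb R^K\}.
$$

This space has dimension at most $K(d+1)$. If $\hat R\ne R$, the normalized difference $(\hat R-R)/\|\hat R-R\|_F$ lies in

$$
\mathcal D=\{\operatorname{diag}(Wg)^{-1}Y:\ g\in[1/\kappa,\kappa]^K,\ Y\in\mathcal Y,\ \|Y\|_F\le\kappa\}.
$$

Use the sup norm for $g$ and the Frobenius norm for matrices. Since the rows of $W$ are probability vectors, this parametrization is Lipschitz with a constant depending only on $\kappa$. So $\mathcal D$ has diameter at most $C$ and $\delta$-covering number at most $(1+C/\delta)^{K(d+2)}$.

The least squares inequality $\|\hat R-R\|_F^2\le2\sigma\langle Z,\hat R-R\rangle$ and Dudley's bound [18] now give

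$$
\mathbb E\|\hat R-R\|_F\le2\sigma\,\mathbb E\sup_{D\in\mathcal D}\langle Z,D\rangle\le C\sigma\sqrt{Kd}.\tag{13}
$$

*Step 2: from labels to vertices.* Let $\mathcal Q$ be the class of differences of two products of linear forms on $\mathbb R^K$. Put $\tau=\max\{1,C_0K^2/N\}$, so that $1\le\tau\le K$. We claim that, with probability at least $1-2Ke^{-K}$,

$$
\sum_{k=1}^KQ(e_k)^2\le C\,\frac KN\,e^{5\tau}\sum_{i=1}^NQ(\pi_i)^2\qquad\text{for all }Q\in\mathcal Q.\tag{14}
$$

Fix $k$, and let $S_k$ index the labels whose variable $y$ for coordinate $k$ lies in $[e^{-\tau},1]$. For one label, this event has probability between $\tau/(11K)$ and $\tau/K$. If $C_0$ is large, Chernoff's inequality gives

$$
|S_k|\ge\frac{N\tau}{22K}\ge\frac{C_0K}{22}
$$

with probability at least $1-e^{-K}$.

Fix $Q$ with $Q(e_k)\ne0$, and condition on $\pi^-$. The polynomial $y\mapsto Q(ye_k+\pi^-)$ is quadratic with leading coefficient $Q(e_k)$. Let $\xi_1,\xi_2$ be the real parts of its roots. For $y\le1$,

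$$
|Q(\pi)|\ge\tfrac14|Q(e_k)|\,|y-\xi_1|\,|y-\xi_2|.
$$

Each set $\{y>0:|y-\xi_j|<y/10\}$ has measure at most $\log(11/9)<1/4$ under $dy/y$. Removing both from $[e^{-\tau},1]$ leaves measure at least $\tau/2$. The density bounds therefore imply

$$
\mathbb P\Big(|Q(\pi)|\ge\frac{e^{-2\tau}}{400}|Q(e_k)|\ \Big|\ e^{-\tau}\le y\le1\Big)\ge\frac1{22}.\tag{15}
$$

This also holds when $Q(e_k)=0$.

The sets $\{x:|Q(x)|\ge\theta\}$ are defined by two polynomial inequalities of degree two in $4K+1$ real parameters. Their VC dimension is $O(K)$ by [7]. Given $S_k$, the labels in $S_k$ are independent draws from the conditional law in (15). By the VC inequality [18] and bounded differences, their empirical frequencies on all these sets are within $C\sqrt{K/|S_k|}$ of the true probabilities, with probability at least $1-e^{-K}$.

For large $C_0$, this deviation is at most $1/44$. Then, simultaneously for all $Q\in\mathcal Q$,

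$$
\sum_{i\in S_k}Q(\pi_i)^2\ge c\,\frac NK\,e^{-4\tau}Q(e_k)^2.
$$

If $i\in S_k$, then $\pi_i(k)\ge e^{-\tau}/2$. Each label therefore belongs to at most $2e^\tau$ of the sets $S_k$. A union bound and summation over $k$ prove (14).

*Step 3: conclusion.* For a column $j\le d$, put $a=b\circ(Ve_j)$, $\hat a=\hat b\circ(\hat Ve_j)$, and

$$
Q(x)=(b'x)(\hat a'x)-(\hat b'x)(a'x).
$$

Then $Q\in\mathcal Q$, and

$$
Q(e_k)=b_k\hat b_k(\hat V-V)_{kj},\qquad Q(\pi_i)=(b'\pi_i)(\hat b'\pi_i)(\hat R-R)_{ij}.
$$

Apply (14) and sum over $j$ to obtain

$$
\|\hat V-V\|_F\le C\sqrt{K/N}\,e^{5\tau/2}\,\|\hat R-R\|_F.
$$

Together with (13) and $\tau\le1+C_0K^2/N$, this proves part (b). ∎

## F Limitations and Future Extensions

Estimator (4) is nonconvex, and we do not prove that it can be computed in polynomial time. The constants in the two exponents of Theorem 4.1 do not match. For $N$ between $3K$ and $4K$, we have not determined whether a random design is typically shape-free as $K$ grows.

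Our lower bounds concern model (2). Additional assumptions on unlabeled points, such as a pure point at each vertex, give a different problem. Transferring the results to networks and text would also require handling their non-Gaussian, heteroscedastic noise.
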